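# Optimal Dividend Curves, Reinsurance, and Costly Capital Transfers for Two Business Lines with Bounded Dividend Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer runs two business lines with correlated Brownian risks. Each line pays dividends at a bounded rate and buys cheap proportional reinsurance, and capital moves between the lines at a proportional cost. The objective is a positively weighted sum of the expected discounted dividends up to the first ruin. Free transfers reduce this problem to one dimension. We treat the case in which a round trip of capital loses money, for every correlation in $(-1,1)$. The value function is then strictly concave and submodular, with a locally Lipschitz gradient in the open quadrant. From every nonzero initial surplus there is exactly one optimal strategy. Each line pays dividends above a continuous nonincreasing curve, reinsures according to a feedback rule, and receives capital only when its surplus is zero. A line pays whenever the other does exactly when its relative weight is at least the price of a unit of capital delivered to it. If neither line meets this condition, the two curves cross exactly once. Under a condition on the correlation and the Sharpe ratios, the value function is the unique bounded strong solution of an oblique derivative problem. The curves are characterized through the value function, not in closed form.

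## 1 Introduction

De Finetti (1957) proposed to value an insurer by the largest expected discounted dividends that it can pay before ruin. For a single line in the diffusion model, the best policy is well understood. If the dividend rate is bounded, the line pays the maximum rate above a threshold and nothing below it (Asmussen and Taksar, 1997). This remains true when the line can buy proportional reinsurance (Højgaard and Taksar, 1999).

With two lines, the threshold should become a curve, and optimality is much harder to prove. Two-dimensional compound Poisson models are studied by Czarna and Palmowski (2011), Albrecher et al. (2017), and Azcue et al. (2019). Albrecher et al. (2017) characterize the value as a smallest viscosity supersolution, propose curve strategies, and confirm the optimality of one in a numerical example. Collaborating diffusions are studied by Gu et al. (2018), who allow proportional transfer costs, and by Grandits (2019). Neither of these two models has reinsurance, so the volatility is not controlled.

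Boonen et al. (2025) combine bounded dividend rates, dynamic proportional reinsurance, and capital injection between two correlated lines. They find that dividends follow thresholds, that the more important line starts paying first, and that injections serve only to avoid ruin. Boonen and Dela Vega (2025) add excess-of-loss reinsurance, and Boonen et al. (2026) add model uncertainty. In all three papers transfers are free, so the value depends only on the total surplus and solves an ordinary differential equation. Boonen et al. (2026, Remark 2.1) describe this setting as a benchmark, since actual transfers can be costly.

This paper determines the structure of the optimal strategy in the model of Boonen et al. (2025) when transfers are costly. The Hamilton–Jacobi–Bellman (HJB) equation is then fully nonlinear, it is posed in a quadrant, and it degenerates wherever a line is fully reinsured. No explicit candidate is available for verification. The payoff is also linear in the controls, so convexity alone does not give uniqueness. To our knowledge, the optimal strategy has not been determined in any dividend model with both dynamic reinsurance and costly transfers between lines.

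We assume two lines, cheap reinsurance, bounded dividend rates, positive drifts and weights, a correlation $\rho\in(-1,1)$, and a positive round-trip cost. Our contributions are the following.

1. The value function is submodular, has a locally Lipschitz gradient in the open quadrant, and solves the HJB equation there almost everywhere. If $\rho\le0$, it is twice continuously differentiable there (Theorem 3.1).

2. The value function is strictly concave, so it does not depend on the surplus levels only through a weighted total. From every nonzero surplus, the optimal strategy exists and is unique. It pays dividends above two monotone curves, reinsures by feedback, injects capital only into an empty line, and never leads to ruin (Theorem 3.2).

3. We give a necessary and sufficient condition for one line to pay first everywhere. It involves only the weights and one transfer price. When it fails for both lines, the curves cross exactly once (Theorem 3.4).

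4. If $\rho$ is smaller than both relative Sharpe ratios, the value function is the unique bounded strong solution of the HJB equation with oblique boundary conditions and value zero at the origin (Theorem 3.5).

Three arguments carry the proofs. A coupling whose weights move with the injections gives submodularity. A scaling argument bounds the radial second derivative, and submodularity converts this into a bound on the whole Hessian. Finally, the optimality conditions for reinsurance show that the surplus spends no time on a dividend curve, even though its noise may degenerate.

Several classical ideas are used along the way. The construction of reflection as a fixed point follows Harrison and Reiman (1981). Substitution properties of deterministic flow problems go back to Gale and Politof (1981), and martingale shadow prices for transfers appear in Kabanov (1999). Supersolutions are smoothed by convolution as in Albrecher et al. (2017). Our scaling estimate is an analytic version of the time-change and change-of-measure method for degenerate Bellman equations due to Krylov; see Zhou (2013) for Dirichlet problems in smooth domains.

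Section 2 sets up the problem, Section 3 gives the theorems, and Section 4 illustrates them. Section 5 contains the proofs, and Section 6 closes the paper. Two supporting proofs are in the appendices.

## 2 Model

Let $W_1,W_2$ be Brownian motions with correlation $\rho$, and let $(\mathcal F_t)$ be their augmented filtration. Throughout, $i\in\{1,2\}$ and $j=3-i$. Without reinsurance, Line $i$ has cumulative underwriting profit $S_i(t)=\mu_it+\sigma_iW_i(t)$ and Sharpe ratio $\lambda_i=\mu_i/\sigma_i$. The manager has three controls for each line.

1. *Reinsurance.* Line $i$ retains the proportion $q_i(t)\in[0,1]$ of its risk. Reinsurance is cheap, meaning that it carries the same loading as insurance, so the line earns $q_i\,dS_i$.

2. *Capital injection.* $L_i(t)$ is the total capital that Line $i$ has received from Line $j$. Each unit received costs Line $j$ the amount $k_i$.

3. *Dividend payout.* Line $i$ pays at the rate $C_i(t)\in[0,\bar c_i]$.

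For $u=(q,L,C)$, the surplus levels satisfy
$$dX_i=q_i\,dS_i-C_i\,dt+dL_i-k_j\,dL_j,\qquad X(0-)=x\in Q:=[0,\infty)^2. \tag{2.1}$$
An injection into Line $i$ thus moves the surplus in the direction $d_i:=e_i-k_ie_j$, where $e_1,e_2$ are the unit vectors. We write $Q^\circ=(0,\infty)^2$ and $Q_*=Q\setminus\{0\}$. Dividends are discounted at the rate $\beta$ and weighted by $a=(a_1,a_2)$.

**Assumption 2.1.** The constants $\mu_i,\sigma_i,\bar c_i,a_i,\beta$ are positive, $|\rho|<1$, $k_1,k_2\ge1$, and $k_1k_2>1$.

This assumption is in force throughout. The model of Boonen et al. (2025) has $k_1=k_2=1$.

**Definition 2.2.** A strategy is *admissible* if $q$ and $C$ are progressively measurable with the ranges above, and $L$ is adapted, nondecreasing, and right-continuous with $L(0-)=0$. It is *solvent* if, in addition, $X$ stays in $Q$. A solvent strategy is *continuous* if $L$ has no jumps, including at time $0$. A continuous strategy is *minimal* if each $L_i$ increases only when $X_i=0$.

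With the first ruin time $\tau=\inf\{t\ge0:X(t)\notin Q\}$, the value function is
$$V(x)=\sup_{u\text{ admissible}}J(x;u),\qquad J(x;u)=\mathbb E\int_0^\tau e^{-\beta t}\,a\cdot C(t)\,dt. \tag{2.2}$$
Put $\bar V=a\cdot\bar c/\beta$. On each finite horizon, $\mathbb Q$ denotes the equivalent measure under which $S_1$ and $S_2$ are martingales.

**Proposition 2.3.**

1. Every admissible strategy has a solvent version with the same payoff, obtained by stopping all activity just before ruin. For every solvent strategy there is a minimal one with the same $(q,C)$. A minimal optimal strategy exists for every $x\in Q$.

2. $V$ is continuous, concave, and strictly increasing in each variable. Moreover, $V(0)=0$, $V<\bar V$, and $V(se_i)/s\to\infty$ as $s\downarrow0$. If $s\ge0$ and $x,x+sd_i\in Q$, then $V(x+sd_i)\le V(x)$.

3. The process $M(t)=e^{-\beta t}V(X(t))+\int_0^te^{-\beta s}a\cdot C\,ds$ is a supermartingale on any stochastic interval on which $X$ is a $Q$-valued controlled path. For a solvent optimal strategy it is a martingale, and
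$$V(X(t))=\mathbb E\Big[\int_t^\infty e^{-\beta(s-t)}a\cdot C\,ds\,\Big|\,\mathcal F_t\Big]. \tag{2.3}$$

The proof is in Appendix A. We often use Item 3 as follows. Let $X$ be optimal, and let $\tilde X$ be a $Q$-valued controlled path with the same dividend rates on some stochastic interval. Then, on that interval,
$$e^{-\beta t}\big(V(\tilde X(t))-V(X(t))\big)\quad\text{is a supermartingale.} \tag{2.4}$$

Let $\Sigma$ be the covariance matrix of $S(1)$, and put $A(q)=(\Sigma_{il}q_iq_l)_{i,l}$ and $\mu(q)=(\mu_1q_1,\mu_2q_2)$. The generator is
$$\mathcal L^{q,c}w=\tfrac12\operatorname{tr}\big(A(q)D^2w\big)+(\mu(q)-c)\cdot\nabla w-\beta w+a\cdot c .$$

## 3 Main Results

Subscripts on $V$ denote partial derivatives. On the axis $x_i=0$, $V_i$ is the right derivative. The HJB equation in $Q^\circ$ is $\sup_{q,c}\mathcal L^{q,c}V=0$, that is,
$$\sup_{q\in[0,1]^2}\Big\{\tfrac12\operatorname{tr}\big(A(q)D^2V\big)+\mu(q)\cdot\nabla V\Big\}=G,\qquad G:=\beta V-\sum_i\bar c_i(a_i-V_i)^+. \tag{3.1}$$

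**Theorem 3.1.** *Under Assumption 2.1, the following statements hold.*

1. *$V$ is submodular: $V(x)+V(x')\le V(x_1',x_2)+V(x_1,x_2')$ whenever $x\le x'$ componentwise.*

2. *$\nabla V$ is locally Lipschitz in $Q^\circ$, and (3.1) holds almost everywhere. There is a constant $K$ such that, almost everywhere,*
$$0\le-x_ix_lV_{il}(x)\le K,\qquad i,l=1,2. \tag{3.2}$$

3. *If $\rho\le0$, then $V\in C^2(Q^\circ)$.*

We next define the reinsurance rule. We say that $q\in[0,1]^2$ satisfies the *first-order conditions* at $x\in Q^\circ$ if $\partial_l\nabla V(x)$ exists for each $l$ with $q_l>0$, and, for $i=1,2$,
$$\mu_iV_i(x)+\sum_{l:\,q_l>0}\Sigma_{il}\,q_l\,\partial_lV_i(x)\quad\begin{cases}\ge0&\text{if }q_i>0,\\ \le0&\text{if }q_i<1.\end{cases} \tag{3.3}$$
At most one $q$ does so (Lemma 5.6), and we denote it by $\hat q(x)$. On the axis $x_j=0<x_i$, we set
$$\hat q_j(x)=0,\qquad \hat q_i(x)=\min\Big\{1,\frac{2G(x)}{\mu_iV_i(x)}\Big\}. \tag{3.4}$$
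The *dividend region* of Line $i$ is $D_i=\{x\in Q_*:V_i(x)<a_i\}$.

**Theorem 3.2.** *Under Assumption 2.1, the following statements hold.*

1. *$V$ is strictly concave on $Q$, and $V_i<k_iV_j$ in $Q^\circ$.*

2. *There are $y_i\in(0,\infty)$ and a continuous nonincreasing function $b_i$, positive on $[0,y_i)$ and zero on $[y_i,\infty)$, such that*
$$D_i=\{x\in Q:\ x_i>b_i(x_j)\ \text{ or }\ x_j>y_i\}.$$

3. *For every $x\in Q_*$ there is exactly one optimal admissible strategy, up to null sets. It is minimal, and its surplus $X^*$ stays in $Q_*$ forever. For $dt\otimes\mathbb P$-almost every $(t,\omega)$, the rule $\hat q$ is defined at $X^*(t)$, and*
$$q^*(t)=\hat q(X^*(t)),\qquad C_i^*(t)=\bar c_i\,\mathbf 1_{D_i}(X^*(t)).$$

**Remark 3.3.** A line's dividend threshold can only fall when its partner becomes richer. Once the partner holds more than $y_i$, Line $i$ pays even with an empty account, using injected capital.

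Where $V$ is twice differentiable and both retentions lie in $(0,1)$, (3.3) gives
$$\sigma_i\hat q_i=\frac{\rho\lambda_jV_jV_{12}-\lambda_iV_iV_{jj}}{V_{11}V_{22}-\rho^2V_{12}^2}.$$
For a function of $x_1+x_2$, this is the interior rule of Boonen et al. (2025). Item 3 says that the optimal surplus is a strong solution of the closed-loop equation. We do not claim that this equation has no other, suboptimal, solutions.

There are three possible arrangements of the curves $x_1=b_1(x_2)$ and $x_2=b_2(x_1)$.

**Theorem 3.4.** *Under Assumption 2.1, exactly one of the following cases occurs.*

1. *If $a_2\ge k_2a_1$, then $D_1\subsetneq D_2$, and the curves do not meet in $Q^\circ$.*

2. *If $a_1\ge k_1a_2$, then $D_2\subsetneq D_1$, and the curves do not meet in $Q^\circ$.*

3. *If $1/k_1<a_2/a_1<k_2$, the curves meet at exactly one point $x^*\in Q^\circ$. For each $i$, the set $D_i\setminus D_j$ has nonempty interior and lies in $\{x_i>x_i^*,\ x_j\le x_j^*\}$.*

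The last theorem identifies $V$, and hence the curves, by a boundary value problem. It requires
$$\rho<\min\{\lambda_1/\lambda_2,\ \lambda_2/\lambda_1\}. \tag{3.5}$$
This covers the main case of Boonen et al. (2025) and every $\rho\le0$. By a *strong solution* we mean a function in $C(Q)\cap C^1(Q_*)$ that has a locally Lipschitz gradient in $Q^\circ$ and satisfies the HJB equation almost everywhere.

**Theorem 3.5.** *Under Assumption 2.1 and (3.5), $V$ is the unique bounded strong solution such that*
$$V(0)=0,\qquad V_i=k_iV_j\ \text{ on }\{x_i=0<x_j\},\quad i=1,2. \tag{3.6}$$

## 4 Examples

The base example of Boonen et al. (2025) has $\lambda_1=8/3$, $\lambda_2=2$, $\rho=0.6$, and $a=(0.3,0.7)$. Condition (3.5) holds because $0.6<3/4$. By Theorem 3.4, Line 2 pays first everywhere if and only if $k_2\le7/3$.

The ordering is fragile when the weights are close. For $a=(0.49,0.51)$, it requires $k_2\le51/49$. A transfer fee of five percent therefore creates a region in which only the less important line pays.

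For identical lines with $k_1=k_2>1$, symmetry places $x^*$ on the diagonal. Whenever only one line pays, it is then the line with the larger surplus.

## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 3.1

#### Constructing smooth supersolutions.

Call a nonnegative $C^2$ function $w$ on $Q$ a *supersolution* if $w$ and $\nabla w$ are bounded, and $\mathcal L^{q,c}w\le0$ and $d_i\cdot\nabla w\le0$ on $Q$ for all $q,c,i$. For a continuous strategy, Itô's formula gives
$$e^{-\beta t}w(X(t))+\int_0^te^{-\beta s}a\cdot C\,ds=w(x)+\sum_i\int_0^te^{-\beta s}\sigma_iq_i\,\partial_iw(X)\,dW_i-R^w(t), \tag{5.1}$$
where
$$dR^w=-e^{-\beta t}\Big(\mathcal L^{q,C}w(X)\,dt+\sum_id_i\cdot\nabla w(X)\,dL_i\Big)\ge0 .$$
Hence $\mathbb ER^w(\infty)\le w(x)-J(x;u)$. In particular, $w\ge V$.

Fix a smooth probability density $\eta$ with compact support in $(1,2)^2$, and put
$$V^\varepsilon(x)=\int V(x+\varepsilon y)\,\eta(y)\,dy .$$
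This function is smooth near $Q$, concave, and nondecreasing. It has a bounded gradient and satisfies $d_i\cdot\nabla V^\varepsilon\le0$.

Run a constant control $(q,c)$ from $x$, without injections, until the path has moved a distance $\varepsilon/2$. Its translates by $\varepsilon y$, $y\in(1,2)^2$, stay in $Q$. Averaging their supermartingale inequalities and using Dynkin's formula gives $\mathcal L^{q,c}V^\varepsilon(x)\le0$. Thus $V^\varepsilon$ is a supersolution.

#### Proving submodularity.

**Lemma 5.1.** *$V$ is submodular.*

*Proof.* We may assume that $x_i<x_i'$ for both $i$. Let $X$ and $X'$ come from minimal optimal strategies at $x$ and $x'$. Put $\Delta=X'-X$ and $T=\inf\{t:\Delta_1\Delta_2=0\}$. Before $T$ we have $X'\in Q^\circ$, so only $X$ receives injections. Denote them by $L$, and solve
$$d\gamma_i=(\gamma_j-\gamma_i)\,\frac{k_j\,dL_j}{\Delta_i},\qquad(\gamma_1,\gamma_2)(0)=(1,0),$$
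on $[0,T)$. The difference $\gamma_1-\gamma_2$ solves a homogeneous linear equation and stays positive. So $\gamma_1$ decreases, $\gamma_2$ increases, both stay in $[0,1]$, and both have limits at $T$.

Define $P_i=X_i+\gamma_i\Delta_i\ge0$. Then $dP_i=(1-\gamma_i)dX_i+\gamma_i\,dX_i'+\Delta_i\,d\gamma_i$. The injection terms in this expression are
$$(1-\gamma_i)(dL_i-k_j\,dL_j)+(\gamma_j-\gamma_i)k_j\,dL_j=(1-\gamma_i)\,dL_i-k_j(1-\gamma_j)\,dL_j .$$
Therefore $P$ is a controlled path from $(x_1',x_2)$. Its injections are $(1-\gamma_i)dL_i$, its retentions are $(1-\gamma_i)q_i+\gamma_iq_i'$, and its dividend rates are $(1-\gamma_i)C_i+\gamma_iC_i'$. Replacing $\gamma_i$ by $1-\gamma_i$ gives a controlled path $P'$ from $(x_1,x_2')$.

Together, $P$ and $P'$ pay the same dividends as $X$ and $X'$, and $P+P'=X+X'$. If $T<\infty$, one coordinate of $\Delta(T)$ vanishes, so $P(T)$ and $P'(T)$ lie on the segment from $X(T)$ to $X'(T)$. Concavity gives
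$$V(P(T))+V(P'(T))\ge V(X(T))+V(X'(T)).$$
Applying Proposition 2.3(3) to the four paths proves the lemma. ∎

#### Bounding the second derivatives.

**Lemma 5.2.** *There is a constant $K_0$ such that $2V(x)-V(e^hx)-V(e^{-h}x)\le K_0h^2$ for all $x\in Q$ and all small $h>0$.*

*Proof.* Let $f=\log(1+V^\varepsilon)$ and $|p|_q^2=p^\top A(q)p$. Since $\Sigma$ is invertible, $|\mu(q)\cdot p|\le\Lambda|p|_q$, where $\Lambda^2=\mu^\top\Sigma^{-1}\mu$. The inequality $\mathcal L^{q,c}V^\varepsilon\le0$ is equivalent to
$$\tfrac12\operatorname{tr}(AD^2f)+\tfrac12|\nabla f|_q^2+(\mu(q)-c)\cdot\nabla f-\beta+(\beta+a\cdot c)e^{-f}\le0. \tag{5.2}$$
Put $f_\pm(x)=f(e^{\pm h}x)$, $m=(f_++f_-)/2$, and $n=(f_+-f_-)/2$. Evaluate (5.2) at $e^{\pm h}x$, multiply by $e^{\pm2h}$, and average. Convexity of the exponential gives
$$\tfrac12\operatorname{tr}(AD^2m)+\tfrac12|\nabla m|_q^2+\tfrac12|\nabla n|_q^2+(\mu(q)-c)\cdot p-\beta\cosh2h+(\beta+a\cdot c)e^{-m}\le0, \tag{5.3}$$
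where $p=\cosh h\,\nabla m+\sinh h\,\nabla n$. Since $\mu(q)\cdot\nabla m\ge0$, completing the square yields
$$\tfrac12|\nabla n|_q^2+\mu(q)\cdot p\ge\mu(q)\cdot\nabla m-\tfrac12\Lambda^2\sinh^2h .$$

By concavity and Lemma 5.1, each component of $\nabla f$ is nonincreasing in both variables. Thus $\nabla f_+\le e^{2h}\nabla f_-$, or equivalently $\nabla n\le\tanh h\,\nabla m$. It follows that $p\le\chi\nabla m$, where $\chi=\cosh2h/\cosh h\ge1$.

Now use (5.3) with the admissible rate $c/\chi$ in place of $c$. We obtain
$$\tfrac12\operatorname{tr}(AD^2m)+\tfrac12|\nabla m|_q^2+(\mu(q)-c)\cdot\nabla m-\beta+\chi^{-1}(\beta+a\cdot c)e^{-m}\le\big(2\beta+\tfrac12\Lambda^2\big)\sinh^2h .$$
Define $\theta=O(h^2)$ by
$$e^{-\theta}=\chi^{-1}-(1+\bar V)\Big(2+\frac{\Lambda^2}{2\beta}\Big)\sinh^2h .$$
Because $(\beta+a\cdot c)e^{-m}\ge\beta/(1+\bar V)$, the function $m+\theta$ satisfies (5.2). Also $d_i\cdot\nabla m\le0$. Hence $e^{m+\theta}-1$ is a supersolution and dominates $V$. Letting $\varepsilon\downarrow0$ gives
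$$1+V(x)\le e^\theta\sqrt{(1+V(e^hx))(1+V(e^{-h}x))}.$$
Bounding the geometric mean by the arithmetic mean proves the lemma. ∎

Lemma 5.2 gives $(x\cdot\nabla)^2V\ge-K_0$ in the sense of distributions on $Q^\circ$. Concavity gives $x\cdot\nabla V\le\bar V$. Therefore
$$\sum_{i,l}x_ix_l(-V_{il})\le K:=K_0+\bar V .$$
Each summand is a nonnegative measure, by concavity and submodularity. This proves (3.2) and the local Lipschitz continuity of $\nabla V$.

**Lemma 5.3.**

1. *On $\{x\in Q:x_i>0\}$, $V_i$ is a two-sided derivative, is continuous, and satisfies $0<V_i\le\bar V/x_i$.*

2. *On $Q$, $V_i$ is lower semicontinuous and nonincreasing in both variables. On $Q_*$, $V_i\le k_iV_j$, and $\nabla V$ is locally bounded.*

3. *As $\varepsilon\downarrow0$, $V_i^\varepsilon\uparrow V_i$ on $Q$. Moreover, $-K/x_i^2\le V_{ii}^\varepsilon\le0$, and $\nabla V(x)$ is a supergradient of $V$ at each $x\in Q_*$.*

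*Proof.* By (3.2) and continuity, $V-K\log x_i$ is convex in $x_i>0$ for every $x_j\ge0$. Since $V$ is concave, it is differentiable in $x_i$. Derivatives of differentiable concave functions converge locally uniformly when the functions converge to a differentiable limit. This gives the continuity in Item 1, and the bounds follow from concavity and strict monotonicity.

Next, $V_i$ is the supremum of the continuous difference quotients $(V(x+he_i)-V(x))/h$, each of which is nonincreasing in $x$. The inequality $V_i\le k_iV_j$ holds in $Q^\circ$ by Proposition 2.3(2). Monotonicity and lower semicontinuity give $V_i(x+\varepsilon y)\uparrow V_i(x)$ for $y\in Q^\circ$. The remaining claims follow by passing to this limit. ∎

#### Verifying the HJB equation.

Let $x\in Q^\circ$ be a point where $V$ is twice differentiable. Let $\psi_\pm$ be its second-order Taylor polynomial plus $\pm\delta|\cdot-x|^2$, so that $\psi_-\le V\le\psi_+$ near $x$. Constant controls and Proposition 2.3(3) give $\mathcal L^{q,c}\psi_-(x)\le0$. A minimal optimal strategy makes no injection near $x$, so its martingale property gives $\sup_{q,c}\mathcal L^{q,c}\psi_+(x)\ge0$. Letting $\delta\downarrow0$ proves (3.1) at $x$.

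Suppose that $\rho\le0$, and let $q$ be a maximizer in (3.1). If $q_i<1$, then
$$0\ge\mu_iV_i+\sigma_i^2q_iV_{ii}+\Sigma_{12}q_jV_{12}\ge\mu_iV_i-\sigma_i^2q_iK/x_i^2 .$$
On a closed ball in $Q^\circ$, the supremum can therefore be restricted to $[\delta,1]^2$ for some $\delta>0$. So $V$ is a $W^{2,\infty}$ solution, and hence a viscosity solution (Lions, 1983), of
$$\sup_{q\in[\delta,1]^2}\big\{\tfrac12\operatorname{tr}(A(q)D^2V)+f^q(x)\big\}=0,\qquad f^q:=\mu(q)\cdot\nabla V-G .$$
This equation is uniformly elliptic, convex in the Hessian, and uniformly Lipschitz in $x$. Viscosity solutions of such equations are locally $C^{2,\alpha}$ for some $\alpha>0$ (Caffarelli and Cabré, 1995, Theorems 6.6 and 8.1). This completes the proof of Theorem 3.1.

### 5.2 Proof of Theorem 3.2

In this subsection all initial points lie in $Q_*$, and "a.e." refers to $dt\otimes\mathbb P$. Along an optimal path we write $N_i=V_i(X)$.

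#### Deriving necessary conditions.

**Lemma 5.4.** *Every continuous optimal strategy has the following properties.*

1. *$X$ never reaches the origin.*

2. *A.e., $C_i=\bar c_i$ on $\{N_i<a_i\}$ and $C_i=0$ on $\{N_i>a_i\}$. The measure $dL_i$ is carried by $\{N_i=k_iN_j\}$.*

3. *$dM=e^{-\beta t}\sum_i\sigma_iq_iN_i\,dW_i$.*

4. *A.e., $q=\hat q(X)$ when $X$ is on an axis. While $X$ is in a given compact subset of $Q_*$, $q_1+q_2$ is a.e. bounded below by a positive constant.*

*Proof.* Let $T_0$ be the hitting time of the origin. By (2.4) with $\tilde X=X+he_1$, we have $V(he_1)\,\mathbb Ee^{-\beta T_0}\le hV_1(x)$. Since $V(he_1)/h\to\infty$, Item 1 follows.

Take $w=V^\varepsilon$ in (5.1). Then $\mathbb ER^w(\infty)\le V^\varepsilon(x)-V(x)\to0$, and
$$-\mathcal L^{q,C}V^\varepsilon\ge\sum_i\big[\bar c_i(a_i-V_i^\varepsilon)^+-C_i(a_i-V_i^\varepsilon)\big]\ge0 .$$
Fatou's lemma gives Item 2. Item 3 follows from (5.1) by dominated convergence for stochastic integrals, because $0\le V_i^\varepsilon(X)\le N_i$ and $N_i$ is locally bounded.

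Let $H^\varepsilon(r)=\frac12\operatorname{tr}(A(r)D^2V^\varepsilon(X))+\mu(r)\cdot\nabla V^\varepsilon(X)$. Along a subsequence, $\mathcal L^{q,C}V^\varepsilon(X)\to0$ a.e. By Item 2 and the supersolution property,
$$H^\varepsilon(q)\to G(X),\qquad\limsup H^\varepsilon(r)\le G(X)\quad\text{for all }r\in[0,1]^2 .$$
If $X_i$ is the larger coordinate, Lemma 5.3 therefore gives
$$\mu(q)\cdot N\ge G(X)\ge\max_{0\le s\le1}\big(\mu_isN_i-\tfrac12\sigma_i^2s^2K/X_i^2\big)>0. \tag{5.4}$$
This proves the lower bound on $q_1+q_2$.

On $\{X_j=0\}$, the occupation time formula gives $q_j=0$ a.e. Let $\kappa\le0$ be a limit point of the bounded sequence $V^\varepsilon_{ii}(X)$. Then $q_i$ maximizes $\mu_isN_i+\frac12\sigma_i^2s^2\kappa$ over $s\in[0,1]$, and the maximum equals $G(X)$. Either $q_i<1$ and $G(X)=\mu_iq_iN_i/2$, or $q_i=1$ and $G(X)\ge\mu_iN_i/2$. This is (3.4). ∎

In the next three lemmas, the optimal strategy is minimal.

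**Lemma 5.5.** *While $X_i>0$, the process $N_i$ has the form $dN_i=\beta N_i\,dt+\sum_l\zeta_{il}\,dW_l$. Put $\Gamma_i=\mu_iN_i+d\langle N_i,S_i\rangle/dt$. Then, a.e. on $\{X_i>0\}$, $\Gamma_i\ge0$ if $q_i>0$, and $\Gamma_i\le0$ if $q_i<1$.*

*Proof.* The set $\{X_i>0\}$ is covered by countably many bounded stochastic intervals $[T,T']$ on each of which $X_i$ is bounded below by a positive constant. On one of them, let
$$\xi(t)=\xi_0+\int_T^t(r-q_i)\,dS_i,$$
where $\xi_0$ is a constant and $r$ is a $[0,1]$-valued control. Stop when $|\xi|$ reaches a large constant.

For small $h>0$, $X+h\xi e_i$ is a $Q$-valued controlled path with retention $q_i+h(r-q_i)$. Divide (2.4) by $h$ and let $h\downarrow0$. By bounded convergence, $e^{-\beta t}N_i\xi$ is a supermartingale.

Taking $r=q_i$ and $\xi_0=\pm1$ shows that $e^{-\beta t}N_i$ is a martingale, which gives the stated form. For general $r$, integration by parts then gives $(r-q_i)\Gamma_i\le0$. Take $r=0$ and $r=1$. ∎

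The next lemma is a chain rule that remains valid when the noise degenerates. It is proved in Appendix B.

**Lemma 5.6.**

1. *For a.e. $(t,\omega)$, as $h\downarrow0$,*
$$X_l(t+h)-X_l(t)=\sigma_lq_l(t)\big(W_l(t+h)-W_l(t)\big)+o(\sqrt h)$$
*in conditional probability given $\mathcal F_t$.*

2. *A.e. on $\{X\in Q^\circ\}$, $\zeta_{il}=0$ if $q_l=0$. If $q_l>0$, then $\partial_lV_i(X)$ exists and $\zeta_{il}=\sigma_lq_l\,\partial_lV_i(X)$.*

3. *At each point of $Q^\circ$, at most one $q$ satisfies the first-order conditions.*

Lemmas 5.4–5.6 show that $q=\hat q(X)$ a.e.

#### Showing that no time is spent on a dividend curve.

**Lemma 5.7.** *For every $\ell>0$, the set $E=\{(t,\omega):X_i>0,\ N_i=\ell\}$ is null.*

*Proof.* We first show that, for $z,z'\in Q$,
$$V_i(z')<V_i(z)\quad\text{if }0<z_i<z_i'\text{ and either }z_j<z_j'\text{ or }z_j=0. \tag{5.5}$$
Otherwise, by monotonicity, $V_i$ has a local maximum relative to $Q$ at $(z+z')/2$. Start an optimal path there. Then $e^{-\beta t}N_i$ is strictly below its initial value for small $t>0$, which contradicts its martingale property.

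By the occupation time formula, $\zeta_{i1}=\zeta_{i2}=0$ a.e. on $E$. Hence $\Gamma_i=\mu_i\ell>0$, and so $q_i=1$.

We claim that also $q_j>0$ a.e. on $E\cap\{X_j>0\}$. On this set, Lemma 5.6 gives $\partial_iV_i(X)=0$. Near any $z\in Q^\circ$, we have $(V_{12}^\varepsilon)^2\le V_{11}^\varepsilon V_{22}^\varepsilon\le K'|V_{ii}^\varepsilon|$. Integrating, using the Cauchy–Schwarz inequality, and letting $\varepsilon\downarrow0$ gives
$$|V_j(z+se_i)-V_j(z)|^2\le K'|s|\,|V_i(z+se_i)-V_i(z)| .$$
Thus $\partial_iV_j(X)=0$. If $q_j=0$, then $\zeta_{j1}=\zeta_{j2}=0$, so $\Gamma_j=\mu_jN_j>0$. This contradicts Lemma 5.5 and proves the claim.

Let $p_0=\mathbb P(W_1(1)>0,W_2(1)>0)>0$. By Lemma 5.6(1), the claim, and (5.5), for a.e. $(t,\omega)\in E$,
$$\liminf_{h\downarrow0}\mathbb P\big(N_i(t+h)<\ell\mid\mathcal F_t\big)\ge p_0 .$$
Fatou's lemma gives
$$p_0\,\mathbb E\int_0^\infty e^{-t}\mathbf 1_E(t)\,dt\le\liminf_{h\downarrow0}\mathbb E\int_0^\infty e^{-t}\mathbf 1_E(t)\mathbf 1_{E^c}(t+h)\,dt .$$
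The right side is zero by continuity of translations in $L^1_{\rm loc}$. ∎

It remains to consider $\{X_i=0,\ N_i=a_i\}$. By Tanaka's formula, $\mathbf 1_{\{X_i=0\}}dX_i$ is a nonnegative measure. On $\{X_i=0\}$ we have $q_i=0$ a.e. and $dL_j=0$, so $\mathbf 1_{\{X_i=0\}}C_i\,dt\le dL_i$. By Lemma 5.4(2), $N_j=a_i/k_i$ a.e. on $\{X_i=0,\ N_i=a_i,\ C_i>0\}$. Lemma 5.7 shows that this set is null. We conclude that
$$C_i=\bar c_i\,\mathbf 1_{D_i}(X)\quad\text{a.e.} \tag{5.6}$$
By Proposition 2.3(1), every solvent optimal strategy therefore has $C_i\in\{0,\bar c_i\}$ a.e.

#### Proving strict concavity and uniqueness.

**Lemma 5.8.** *Suppose that $V$ is affine on a segment $[x,x']\subset Q_*$, where $x=x'$ is allowed. Then any minimal optimal strategies from $x$ and $x'$ have the same $(q,C)$ a.e. In particular, $V(x)=V(x')$.*

*Proof.* The average of the two strategies is optimal from the midpoint. Denote its surplus by $\bar X$. The rates $C_i$, $C_i'$, and their average all lie in $\{0,\bar c_i\}$, so $C=C'$. By (2.3), $V(X)=V(X')=V(\bar X)$ and $M=M'$.

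The supergradient $p=\nabla V(\bar X)$ therefore also supports $V$ at $X$ and at $X'$. Hence $V_i(X)=p_i$ when $X_i>0$, while $q_i=0$ a.e. when $X_i=0$. The same holds for $X'$. Lemma 5.4(3) now gives $p_iq_i=p_iq_i'$, and $p_i>0$. ∎

**Lemma 5.9.** *$V_i<k_iV_j$ in $Q^\circ$.*

*Proof.* Take $i=1$, and consider the closed set $F=\{z\in Q:V(z)=V(z-z_1d_1)\}$. For $z_1>0$, the function $s\mapsto V(z-sd_1)$ is concave and nondecreasing on $[0,z_1]$. So $z\in F$ exactly when its right derivative at $0$ vanishes. In $Q^\circ$, this means that $V_1(z)=k_1V_2(z)$. By Lemma 5.3, this equality also holds at points of $F$ with $z_1>0=z_2$. We must show that $F$ has no point with $z_1>0$.

Suppose that $z$ is such a point. Run a minimal optimal strategy from $z$, and let $T$ be the first time that $X_1=0$. For $0<s<z_1$, the process $e^{-\beta t}(V(X-sd_1)-V(X))$ is a nonnegative supermartingale until $X_1=s$, and it starts at zero. Hence $X$ stays in $F$ before $T$. There $N_2=N_1/k_1<k_2N_1$, so $L_2=0$ by Lemma 5.4(2). Also $L_1=0$ before $T$, by minimality.

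We next bound $z_1$ in terms of $z_2$. Put $R=k_2\bar V/a_2$, suppose that $z_1>R$, and let $T'$ be the first time that $X_1=R$. Before $T'$ we have $N_2\le k_2\bar V/X_1<a_2$, so Line 2 pays at the rate $\bar c_2$. It receives no capital, so $\bar c_2\,\mathbb E^{\mathbb Q}[T'\wedge t]\le z_2$. For $t=1+2z_2/\bar c_2$, this gives $\mathbb Q(T'\le t)\ge\frac12$. Therefore
$$\tfrac12(z_1-R)\le\mathbb E^{\mathbb Q}|X_1(T'\wedge t)-z_1|\le\bar c_1t+\sigma_1\sqrt t .$$

Thus $z_1$ grows at most linearly in $z_2$ on $F$, and $z_1e^{-z_2}$ attains a positive maximum on $F$. Start at a maximizer. For a short time, $\log X_1-X_2$ is an Itô process with bounded drift. Its variance rate is bounded below, by Lemma 5.4(4) and $|\rho|<1$. It therefore exceeds its initial value immediately, although $X$ stays in $F$. This is a contradiction. ∎

Suppose now that $V$ is affine on a nondegenerate segment. By Lemma 5.8, it is constant there. Strict monotonicity lets us choose $x,x'\in Q^\circ$ on the segment such that $v=x'-x$ satisfies $v_1v_2<0$. Take minimal optimal strategies from $x$ and $x'$. They have the same $(q,C)$, and their average is a continuous optimal strategy with surplus $\bar X$.

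By Lemmas 5.4(2) and 5.9, neither strategy makes an injection before $\bar X$ reaches an axis. Until then $X'-X=v$, so $\bar X_i\ge|v_i|/2$. Hence $\bar X$ never reaches an axis. The average strategy then remains solvent from $\bar X(0)-|v_1|e_1/2$, which contradicts the strict monotonicity of $V$. This proves Item 1.

Any two solvent optimal strategies from $x$ have the same $(q,C)$, by Proposition 2.3(1) and Lemma 5.8. Apply (2.3) to both and to their average. Strict concavity gives $X=X'$. Since $d_1$ and $d_2$ are linearly independent, $L=L'$.

Finally, the solvent version of any optimal admissible strategy is this unique strategy. It stays in $Q_*$, where $V>0$, and it pays nothing after $\tau$. By (2.3), $\tau=\infty$ almost surely. This proves Item 3.

#### Identifying the curves.

Put $g(y)=V(0,y)$ and $\varphi(y)=V_1(0,y)$. The derivative $g'$ is locally Lipschitz on $(0,\infty)$ and decreases strictly from $\infty$ to $0$. The function $\varphi$ is nonincreasing, and $g'/k_2\le\varphi\le k_1g'$.

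**Lemma 5.10.** *Suppose that $\varphi(y_0)<k_1g'(y_0)$ for some $y_0>0$. Let $I=(y_0,y^+)$ be the maximal interval of this form on which $\varphi<k_1g'$. Then the optimal strategy from $(0,y)$, $y\in I$, keeps $X_1=0$ and has $q_1=C_1=0$ and $L=0$ until $X_2$ leaves $I$. Moreover, $\varphi(y_0)>a_1$.*

*Proof.* The interval is nonempty because $\varphi$ is nonincreasing and $g'$ is continuous. While $X_2\in I$, minimality and Lemma 5.4(2) exclude both injections. Then $X_1+\int C_1\,dt$ is a nonnegative $\mathbb Q$-martingale started at zero. This proves the first claim.

Suppose that $\varphi(y_0)\le a_1$. If $\varphi(y')<a_1$ for some $y'\in I$, starting at $(0,y)$ with $y\in(y',y^+)$ contradicts (5.6). Hence $\varphi=a_1$ on $I$.

Let $d\xi=\pi\xi\,dS_1$ with $\xi(0)=1$ and $\pi>\beta/\mu_1$. Start the optimal strategy at $(0,y)$, $y\in I$, and stop when $\xi=2$ or when $X_2$ leaves a compact neighborhood of $y$ in $I$. For small $h$, $X+h\xi e_1$ is a controlled path in which Line 1 retains $h\pi\xi$. Dividing (2.4) by $h$ and letting $h\downarrow0$ shows that $a_1e^{-\beta t}\xi$ is a supermartingale. Its drift is strictly positive, which is a contradiction. ∎

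Consequently,
$$\varphi(y)\le a_1\quad\Longrightarrow\quad\varphi(y)=k_1g'(y). \tag{5.7}$$
Define $y_1$ by $k_1g'(y_1)=a_1$. By (5.7), $\varphi(y)<a_1$ exactly when $y>y_1$, and $\varphi(y)\le a_1$ exactly when $y\ge y_1$.

Let $b_1(y)=\inf\{s>0:V_1(s,y)<a_1\}$. This is finite and nonincreasing by Lemma 5.3. By strict concavity, it vanishes exactly when $\varphi(y)\le a_1$. For $s>0$, the sets
$$\{b_1<s\}=\{V_1(s,\cdot)<a_1\},\qquad\{b_1>s\}=\{V_1(s,\cdot)>a_1\}$$
are open, so $b_1$ is continuous. The same argument applies to Line 2. This proves Item 2.

### 5.3 Proof of Theorem 3.4

In $Q^\circ$, the curve of Line $i$ is the nonempty set $\{V_i=a_i\}$. Suppose that $a_2\ge k_2a_1$. If $V_1<a_1$, then $V_2\le k_2V_1<a_2$. On the curve of Line 1 in $Q^\circ$, Lemma 5.9 gives $V_2<a_2$. This proves Item 1, and Item 2 is symmetric.

In the third case, let $x^*$ be the unique maximizer of $V(x)-a\cdot x$ on $Q$. It is not the origin, by Proposition 2.3(2). If $x^*=(0,y)$, then $g'(y)=a_2$ and $\varphi(y)\le a_1$. But (5.7) then gives $\varphi(y)=k_1a_2>a_1$. The other axis is excluded in the same way. So $x^*\in Q^\circ$ and $\nabla V(x^*)=a$.

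On $Q^\circ$, the map $\nabla V$ is continuous and injective. Hence the curves meet there only at $x^*$. By invariance of domain, the range of $\nabla V$ contains a neighborhood of $a$, so each $D_i\setminus D_j$ has nonempty interior.

Let $x\in D_1\setminus D_2$, and suppose that $x_2>x_2^*$. If $x_1\ge x_1^*$, then $V_2(x)\le V_2(x_1^*,x_2)<a_2$, which is impossible. If $x_1<x_1^*$, then $(\nabla V(x)-a)\cdot(x-x^*)>0$, which contradicts concavity. Hence $x_2\le x_2^*$, and $V_1(x)<a_1$ then forces $x_1>x_1^*$. The set $D_2\setminus D_1$ is treated in the same way.

### 5.4 Proof of Theorem 3.5

#### Establishing the boundary conditions.

Suppose that $\varphi(y_0)<k_1g'(y_0)$, and let $I$ be as in Lemma 5.10. On $I$, the optimal strategy operates Line 2 alone. The argument used for (3.1) gives, almost everywhere on $I$,
$$\max_{q_2,c_2}\big\{\tfrac12\sigma_2^2q_2^2g''+(\mu_2q_2-c_2)g'-\beta g+a_2c_2\big\}=0. \tag{5.8}$$
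As in Lemma 5.4(4), the maximizing retention is
$$r=\min\Big\{1,\frac{2(\beta g-\bar c_2(a_2-g')^+)}{\mu_2g'}\Big\}.$$
It is locally Lipschitz. It is locally bounded away from zero because $g''$ is locally bounded. Its first-order condition gives
$$g''/g'\ge-\lambda_2/(\sigma_2r). \tag{5.9}$$

Let $U(s,y)=V(s,y)-g(y)$, and fix $\pi>0$. Use $\mathcal L^{q,c}V(s,y)\le0$ with $q=(\pi s,r(y))$, $c_1=0$, and the maximizing $c_2$ from (5.8). Subtract (5.8), and drop the term $-c_2U_y$, which is nonnegative by submodularity. After division by $r^2$,
$$\frac{\sigma_2^2}2U_{yy}+\frac{\mu_2}rU_y-\frac\beta{r^2}U+\frac{\pi s}{r^2}\big(\mu_1U_s+\Sigma_{12}\,r\,U_{sy}\big)+\frac{\pi^2\sigma_1^2s^2}{2r^2}U_{ss}\le0$$
almost everywhere on $(0,1/\pi)\times I$.

For small $h$, the functions $U(hs,y)/h$ satisfy the same inequality on $(1,2)\times I$. They converge locally boundedly to $s\varphi(y)$. Each term involving $r$ has at most one derivative in $y$, so we may pass to the limit in distributions. This gives
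$$\frac{\sigma_2^2}2\varphi''+\frac{\mu_2}r\varphi'-\frac\beta{r^2}\varphi+\frac\pi{r^2}\big(\mu_1\varphi+\Sigma_{12}\,r\,\varphi'\big)\le0 .$$
Letting $\pi\to\infty$, we obtain $\mu_1\varphi+\Sigma_{12}r\varphi'\le0$ as measures on $I$.

For $\rho\le0$ this is impossible, since $\varphi>0$ and $\varphi'\le0$. For $\rho>0$, put $\nu=\lambda_1/(\rho\lambda_2)$, which exceeds $1$ by (3.5). By (5.9), $\varphi'\le\nu(g''/g')\varphi$. So $\varphi/(g')^\nu$ is nonincreasing on $I$, and
$$\frac{\varphi(y)}{g'(y)}\le\frac{\varphi(y_0)}{g'(y_0)}\Big(\frac{g'(y)}{g'(y_0)}\Big)^{\nu-1},\qquad y\in I .$$
If $y^+<\infty$, this gives $\varphi(y^+)<k_1g'(y^+)$, contrary to the maximality of $I$. If $y^+=\infty$, it gives $\varphi/g'\to0$, contrary to $\varphi\ge g'/k_2$.

Thus $V_1=k_1V_2$ on the axis $x_1=0$. At such a point, $V_1$ is lower semicontinuous and equals its continuous upper bound $k_1V_2$, so it is continuous. By symmetry, $V\in C^1(Q_*)$ and (3.6) holds.

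#### Proving uniqueness.

Let $v$ and $w$ be bounded strong solutions satisfying (3.6). Since $k_1k_2>1$, there is a vector $p\in Q^\circ$ with $p\cdot d_1<0$ and $p\cdot d_2<0$. For $\delta>0$, the function $\Phi=v-w-\delta\,p\cdot x$ attains its maximum on $Q$.

On $\{x_i=0<x_j\}$, the direction $d_i$ points into $Q$ and $d_i\cdot\nabla\Phi>0$. So the maximum is not attained there. At the origin, $\Phi=0$.

At an interior maximum we use Bony's maximum principle (Lions, 1983). For a $W^{2,\infty}$ function, it gives points outside any prescribed null set that converge to the maximizer and at which $D^2\Phi\le o(1)$. Subtracting the two HJB equations at these points gives, at the maximizer,
$$\beta(v-w)\le\delta\sum_ip_i\mu_i .$$
In all cases $\max\Phi\le\delta\,p\cdot\mu/\beta$. Letting $\delta\downarrow0$ gives $v\le w$, and the reverse inequality is symmetric.

## 6 Conclusion

For two lines with bounded dividend rates and cheap proportional reinsurance, any positive round-trip cost makes the value function strictly concave in the two surplus levels. The optimal strategy from a nonzero surplus is nevertheless unique and has a simple form for every correlation in $(-1,1)$. The dividend thresholds of the costless model become monotone curves, and capital is injected only into an empty line. The more important line keeps its priority only when its relative weight covers the price of moving capital to it.

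We have not proved twice continuous differentiability for positive correlation, or monotonicity of the retentions. Unbounded dividend rates and three or more lines are also not covered. In particular, the final step of Lemma 5.1 uses the fact that there are only two lines.

## A Proof of Proposition 2.3

*Solvent and minimal versions.* Given an admissible strategy, omit any injection at time $\tau$. From then on, set $q=C=0$ and keep $L$ constant. The result is solvent and has the same payoff.

For given $(q,C)$, define
$$Y_i(t)=x_i+\int_0^tq_i\,dS_i-\int_0^tC_i\,ds,\qquad(\mathcal T_YL)_i(t)=\sup_{s\le t}\big(k_jL_j(s)-Y_i(s)\big)^+ .$$
Solvency means that $L\ge\mathcal T_YL$. The iterates $\mathcal T_Y^m0$ are continuous and adapted, increase with $m$, and lie below every such $L$. Whenever they are locally bounded, they converge to a left-continuous fixed point $L^0$ with $L^0(0)=0$. The corresponding surplus $X^0$ stays in $Q$.

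We check that $L^0$ is right-continuous at each $t$. If $X^0(t)=0$, its right jump $\delta$ satisfies $\delta_1\ge k_2\delta_2\ge k_1k_2\delta_1$, so $\delta=0$. If, say, $X_2^0(t)>0$, extend $L^0|_{[0,t]}$ by freezing $L_2$ and reflecting Line 1 at zero. For a short time this is a fixed point, and it is continuous at $t$. It dominates all iterates, and hence $L^0$.

So $L^0$ is continuous. The fixed-point equation then shows that $L^0_i$ increases only when $X^0_i=0$.

*Existence and continuity.* Convex combinations of solvent strategies are solvent, so $V$ is concave. It is nondecreasing, and an initial injection gives $V(x+sd_i)\le V(x)$.

Let $x^n\to x$, and let $u^n$ be solvent from $x^n$ with payoffs converging to $\ell$. By weak compactness and Mazur's lemma, we may pass to forward convex combinations for which $(q^n,C^n)$ converges to some $(q,C)$ in $L^2(e^{-\beta t}dt\otimes\mathbb P)$. Along a subsequence, $Y^n\to Y$ locally uniformly, almost surely.

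Choose $p\in Q^\circ$ with $p\cdot d_i<0$ for both $i$. Since $p\cdot X^n\ge0$, we have $L_1^n+L_2^n\le K_1|Y^n|$ for a constant $K_1$. This bound passes to $\mathcal T_{Y^n}^m0$ and then, as $n\to\infty$, to $\mathcal T_Y^m0$. Hence $(q,C)$ belongs to a minimal strategy from $x$ with payoff $\ell$.

This proves existence and upper semicontinuity. A finite concave function on a polyhedron is lower semicontinuous (Rockafellar, 1970, Theorem 10.2), so $V$ is continuous.

*Bounds.* Since $k_i\ge1$, every solvent strategy satisfies $\mathbb E^{\mathbb Q}\int_0^t(C_1+C_2)\,ds\le x_1+x_2$. Hence $V(0)=0$. No strategy pays both maximum rates forever, so $V<\bar V$.

On the other hand, $V(x+se_i)\to\bar V$ as $s\to\infty$, because the manager can split the capital, reinsure fully, and pay it out. By concavity, $V$ is strictly increasing in $x_i$.

Let $\pi=2\beta/\mu_i$ and $s<1/\pi$. From $se_i$, use $q_i=\pi X_i$ and no dividends until the time $T$ at which $X_i=1/\pi$. Then reinsure fully and pay out. We have $\mathbb Ee^{-\beta T}=(\pi s)^\gamma$, where $\gamma\in(0,1)$ solves $\frac12\sigma_i^2\pi^2\gamma(\gamma-1)+2\beta\gamma=\beta$. So $V(se_i)/s\to\infty$.

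*Dynamic programming.* Conditionally on $\mathcal F_T$, the continuation of a solvent strategy after a stopping time $T$ is a solvent strategy from $X(T)$ (see Claisse et al., 2016, for this conditioning argument). Its conditional payoff is therefore at most $V(X(T))$.

Conversely, after a stopping time $T'$, one can follow the optimal strategy for the nearest point below $X(T')$ in the grid $n^{-1}\mathbb Z^2$. This is solvent, and its conditional payoff tends to $V(X(T'))$ by continuity. Combining the two facts at times $T\le T'$ gives the supermartingale property. For an optimal strategy, the first bound must be an equality, which is (2.3). ∎

## B Proof of Lemma 5.6

For almost every $t$, almost surely, $L$ is differentiable at $t$ and $\int_t^{t+h}|q(s)-q(t)|^2ds=o(h)$. These properties also hold almost surely under a regular conditional law given $\mathcal F_t$. A stochastic integral with quadratic variation $o(h)$ is $o(\sqrt h)$ in probability. This proves Item 1.

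The same argument applies to $N_i$ on $\{X(t)\in Q^\circ\}$ and gives
$$N_i(t+h)-N_i(t)=\sum_l\zeta_{il}(t)\big(W_l(t+h)-W_l(t)\big)+o(\sqrt h).$$
Fix such a pair $(t,\omega)$, and define
$$F_h(v)=h^{-1/2}\Big[V_i\Big(X(t)+\sqrt h\sum_l\sigma_lq_l(t)v_le_l\Big)-V_i(X(t))\Big].$$
Since $V_i$ is Lipschitz near $X(t)$, the two expansions show that $F_h(v)\to\sum_l\zeta_{il}(t)v_l$ in measure for the law of $W(1)$. This law has full support, and the $F_h$ are uniformly Lipschitz on bounded sets. The convergence is therefore pointwise. Taking $v=\pm e_l$ proves Item 2.

For Item 3, suppose that $q$ and $q'$ satisfy the first-order conditions at $x$. Let $I$ be the union of their supports, and put $h_{il}=\partial_lV_i(x)$ for $l\in I$. If $I=\{1,2\}$, expand
$$V(x+te_2)\le V(x+se_1)+\nabla V(x+se_1)\cdot(te_2-se_1)$$
to second order. This gives $h_{11}s^2-2h_{21}st+h_{22}t^2\le0$ for all $s,t$. Hence $h_{21}^2\le h_{11}h_{22}$, and likewise $h_{12}^2\le h_{11}h_{22}$.

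Put $\delta=q-q'$. By (3.3) and these bounds,
$$0\le\sum_{i,l\in I}\Sigma_{il}h_{il}\delta_i\delta_l\le(1-|\rho|)\sum_{i\in I}\sigma_i^2h_{ii}\delta_i^2\le0 .$$
If $\delta_i\ne0$, then $h_{ii}=0$, and so $h_{il}=0$ for all $l\in I$. The expression in (3.3) then equals $\mu_iV_i>0$ for both $q$ and $q'$. This forces $q_i=q_i'=1$, a contradiction. ∎
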